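# Holding Things Still: A Complete Criterion for Predicting Manipulations from Equilibrium Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The causal graph of a dynamic system at rest can mispredict a manipulation, because holding one variable fixed may reverse the causal order of others. We determine exactly when the correct prediction can nevertheless be computed from observations of the unmanipulated equilibrium. The equilibrium graph is known and acyclic, and it may contain hidden confounders. The mechanisms are nonparametric, with noise of any dimension, and the manipulated system may contain simultaneous equations. Without confounding, every well-posed manipulation is identifiable, and its density is a minor of the Jacobian of the observed conditional distribution functions. With confounding, we prove that an effect is identifiable if and only if the graph contains neither a hedge nor a second kind of obstruction, which we call a conflict. The criterion can be checked in polynomial time by bipartite matching. It reduces to the classical hedge criterion for ordinary interventions.

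## 1 INTRODUCTION AND MOTIVATION

For acyclic structural equation models with hidden confounders, it is known exactly which causal effects can be computed from observational data [Tian and Pearl, 2002, Shpitser and Pearl, 2006, Huang and Valtorta, 2006]. This theory assumes that fixing a variable removes the equation that was determining it.

That assumption can fail when the data describe a dynamic system at rest. The equation that governs the motion of one variable may determine the resting value of another [Iwasaki and Simon, 1994]. Deleting arrows from the equilibrium graph then removes the wrong equation. Dash and Druzdzel [2001] exhibited the resulting errors, and Dash [2005] described them as violations of *Equilibration-Manipulation Commutability* (EMC). Voortman, Dash and Druzdzel [2010] showed how to learn *Difference-Based Causal Models* (DBCMs) from time series, and how to detect the feedback that causes such violations.

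These results warn that the usual calculation may be wrong. They leave open whether the equilibrium distribution contains the right answer. There is reason to doubt that it does. The manipulation runs some mechanisms backwards, and inverting a random function appears to require more than the distributions of its individual values.

This paper settles the question for acyclic equilibrium graphs. Theorem 1 gives a replacement for the truncated factorization when there are no hidden confounders. Theorem 2, the main result, is a necessary and sufficient graphical condition for identification with arbitrary confounding, manipulated sets and outcome sets. Theorem 3 shows that when the condition fails, counterexamples exist arbitrarily close to linear Gaussian models. To our knowledge, this is the first complete identification criterion for manipulations that change the causal ordering.

## 2 EQUILIBRIUM MODELS AND MANIPULATIONS

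Consider a population of blocks, each hanging from its own spring. Let $M$ be the mass, $Z$ the spring force and $L$ the length of the spring. At rest, Newton's law says that $Z$ balances the weight, and the spring law then gives $L$. The equilibrium graph is $M\to Z\to L$, so it predicts that fixing $L$ leaves $Z$ unchanged. In fact, holding the block overrides the force balance and leaves the spring law intact. The equation for $Z$ is removed, and the equation for $L$ must be solved for $Z$.

The same description applies to a general DBCM. Setting all differences to zero leaves one equation per variable. We draw the noise once per run of the system, as in Blom and Mooij [2023], and observe the resting state. We assume that the resting equations can be solved recursively, and *we name each equation after the variable for which it is solved*. Manipulating a set $S$ of variables removes their dynamic or static equations. Under our naming, these form a set $R$ that has the same size as $S$ but need not equal it.

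**Definition 1** (equilibrium model). *Let $G$ be a graph on a finite set $V$, with acyclic directed edges and arbitrary bidirected edges. An equilibrium model on $G$ consists of real-valued equations*
$$X_v=g_v(X_{Pa(v)};U),\qquad v\in V.$$
*The noise $U$ has finitely many independent components, each of arbitrary dimension. Every equation has a private component. Two equations may share a component only if they are joined by a bidirected edge. Given the shared components $u$ and the arguments $x_{Pa(v)}$, the value of $g_v$ has a strictly positive density $p_v(x_v\mid x_{Pa(v)},u)$.*

Put $f_v(x)=x_v-g_v(x_{Pa(v)};U)$. The variables that *occur* in equation $v$ are $v$ and its parents. For $J\subseteq V$, define the kernel
$$q_J(x)=\mathbb E\prod_{v\in J}p_v(x_v\mid x_{Pa(v)},u).$$
Thus $q_V$ is the observed density, and $q_J$ is the density under an ordinary intervention on $V\setminus J$.

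**Definition 2** (manipulation). *Let $R,S\subseteq V$ with $|R|=|S|$. The manipulation that releases $R$ and holds $S$ at $s$ is the system*
$$f_v(x)=0\quad(v\notin R),\qquad x_S=s .$$
*A model is **regular** for $(R,S)$ if:*

1. *$U$ takes values in a connected space, and each $g_v$ is smooth in $x$, with gradient continuous in $(x,U)$;*
2. *for some constant $K$ and all $(x,U)$, every $|\partial g_v/\partial x_w|$ is at most $K$, and*
$$\left|\det(\partial f_v/\partial x_w)_{v\notin R,\,w\notin S}\right|\ge 1/K .$$

Regularity is our notion of a well-posed manipulation. Hadamard's theorem says that a $C^1$ map $\mathbb R^n\to\mathbb R^n$ whose Jacobian matrix has a uniformly bounded inverse is a diffeomorphism. The manipulated system therefore has a unique solution $X^s$. By connectedness, the determinant has constant sign. The noise need not be additive or recoverable from the variables.

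A regular model exists exactly when the equations $V\setminus R$ can be perfectly matched to the variables $V\setminus S$, each to a variable occurring in it. Indeed, a nonzero determinant requires such a matching, and given a matching, generic linear equations are regular. We assume throughout that a matching exists.

**Definition 3** (identifiability). *The effect on a nonempty set $Y\subseteq V\setminus S$ is identifiable if any two regular models on $G$ with the same law of $X$ give the same law of $X^s_Y$, for every $s$.*

### 2.1 COMPARISON WITH EARLIER WORK

Definition 2 follows Simon's [1953] view of a model as a set of equations. Blom, van Diepen and Mooij [2021] and Blom and Mooij [2023] derive independences, and the absence of causal effects, from the structure of such sets. In the bipartite graphical causal models of Mooij [2026], an intervention names both the equation it replaces and the variable it fixes, as it does here. Our subject is which post-manipulation distributions the data determine.

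The identification algorithm of Forré and Mooij [2019] allows cycles, but it requires each equation to be solvable for the variable whose manipulation removes it. The force balance above does not contain $L$, so it fails this requirement.

The one-equation case of Theorem 1 is the calculation behind Fisher's [1930] fiducial density. Related inversions appear in econometrics [Hoderlein and Mammen, 2007, Kasy, 2014]. Jacobian formulas are also standard for simultaneous equations with one invertible noise term each [Matzkin, 2008].

Conflicts resemble the recanting districts of path-specific effects [Shpitser, 2013], and our proof uses a case of the edge g-formula [Shpitser and Tchetgen Tchetgen, 2016]. In those problems, inputs are assigned or computed forwards. Here they are roots of a random system of equations.

## 3 IDENTIFICATION

We begin with the unconfounded case. Write $F_v(x)=P(X_v\le x_v\mid X_{Pa(v)}=x_{Pa(v)})$.

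**Theorem 1** (determinantal factorization). *Suppose that $G$ has no bidirected edges, the model is regular, and the $F_v$ are continuously differentiable. Then $X^s_{V\setminus S}$ has density*
$$\left|\det\left(\frac{\partial F_v}{\partial x_w}\right)_{v\notin R,\;w\notin S}\right|\quad\text{evaluated at }x_S=s.$$

When $R=S$, the matrix is triangular and the formula is the truncated factorization. In general, one deletes the rows of the released variables and the columns of the held variables.

To treat confounding, we isolate the equations that determine $Y$. A set of equations in $V\setminus R$ is *self-contained* if its size equals the number of its *unknowns*, the variables outside $S$ that occur in it. Let $D$ be the smallest self-contained set whose unknowns include $Y$, and let $A$ be its set of unknowns.

To construct these sets, fix a perfect matching, start with $A=Y$, and repeatedly add the unknowns of the equations matched to $A$. Every self-contained set is matched onto its own unknowns, so the result is the smallest one and does not depend on the matching.

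The *districts* are the components of $D$ under the bidirected edges inside $D$. Let
$$P=\{w\in D: w\text{ has a child in its own district}\}.$$
Add a formal equation $*$ in which exactly the variables $Y$ occur, and put $D^*=D\cup\{*\}$. For $w\in A$, let $e(w)$ be the set of equations of $D^*$ in which $w$ occurs. The *children of $w$ in $D^*$* are the members of $e(w)\setminus\{w\}$.

**Definition 4** (hedge). *A hedge for a district $C$ is a set $H$ with $C\subsetneq H\subseteq V$ that is connected by its bidirected edges, and in which every vertex of $H\setminus C$ has a child in $H$.*

This is the obstruction of Shpitser and Pearl [2006], applied to the districts of $D$.

**Definition 5** (conflict). *A variable $w\in A$ **splits** two distinct equations $i,j\in e(w)$ if the variables $A\setminus\{w\}$ can be perfectly matched to the equations $D^*\setminus\{i,j\}$, each to an equation in which it occurs. A conflict is any of the following:*

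- *(a) a variable in $P\cap S$;*
- *(b) a variable in $P\cap A$ that splits two of its children in $D^*$;*
- *(c) a variable in $A$ that splits two of its children lying in the same district.*

**Theorem 2** (complete identification). *The effect of the manipulation $(R,S)$ on $Y$ is identifiable if and only if no district has a hedge and there is no conflict.*

If $R=S$, there are no conflicts. In that case $D=A$ is the set of ancestors of $Y$ after $S$ is deleted, so (a) cannot occur. The proper descendants $B$ of $w$ within $A$ occur only in $B\cup\{*\}$, which contains all children of $w$. Removing two children leaves too few equations to match $B$, so (b) and (c) cannot occur either. Theorem 2 then becomes the hedge criterion.

The necessity half holds in a stronger form.

**Theorem 3** (nearly linear counterexamples). *Suppose there is a hedge or a conflict. Fix $s$, $\delta>0$, and any regular linear model on $G$ with independent standard Gaussian noise. There are two regular models with the same law of $X$ and different laws of $X^s_Y$, in which all derivatives $\partial g_v/\partial x_w$ are everywhere within $\delta$ of the linear coefficients. If there is a conflict, the two models can be chosen to have the same kernel $q_J$ for every $J\subseteq V$.*

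A conflict therefore cannot be resolved even by knowing every ordinary interventional distribution of the equilibrium model.

Stability does not remove the obstructions either. Suppose the linear model comes from a linear DBCM that is exponentially stable before and after the manipulation. Both of its transition maps are contractions in suitable norms, and they remain so when the derivatives of its equations change by a uniformly small amount.

### 3.1 THE ALGORITHM

**Algorithm 1** (deciding identifiability).
**Input:** *$G$, $R$, $S$, $Y$.*
**Output:** *"identifiable", a hedge, or a conflict.*

1. *Compute $D$, $A$, the districts and $P$.*
2. *For each district $C$, set $J=V$ and repeat the following until $J=C$.*
   - *(a) If $J$ is not connected by its bidirected edges, replace it by the component containing $C$.*
   - *(b) Otherwise, delete a vertex of $J\setminus C$ that has no child in $J$. If there is none, return the hedge $J$.*
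3. *Test Definition 5, solving one matching problem for each variable and pair of its children. Return any conflict found.*
4. *Return "identifiable".*

Step 2 never removes a vertex of a hedge for $C$, so it finds a hedge whenever one exists. Step 3 solves $O(|V|^3)$ matching problems. The algorithm runs in polynomial time.

### 3.2 WHEN EQUILIBRATION AND MANIPULATION COMMUTE

We can also say exactly when the uncorrected prediction is right.

**Theorem 4** (EMC for distributions). *The law of $X_Y^s$ equals the law of $X_Y$ under the ordinary intervention $do(X_S=s)$ in every regular model if and only if no directed path from $R$ to $Y$ avoids $S$. Paths of length zero count.*

Theorems 2 and 4 thus separate two questions: whether EMC fails, and whether the failure prevents prediction.

## 4 EXAMPLES

### 4.1 UNCONFOUNDED SYSTEMS

For the spring, $R=\{Z\}$ and $S=\{L\}$. By Theorem 1, the force at the imposed length $s$ has density
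$$\left|\frac{\partial}{\partial z}P(L\le s\mid Z=z)\right| .$$
This holds even if every spring has a different nonlinear force law. Unlike the conditional density of $Z$ given $L=s$, it does not depend on the distribution of the masses.

For the bathtub of Iwasaki and Simon [1994], let $i,o,r,d,k$ be the logarithms of inflow, outflow, pressure, depth and drain size, with noise in every equation. The equilibrium graph is $i\to o\to r\to d$ with $k\to r$. Holding the depth releases the outflow. The resulting density is
$$p(i)\,p(k)\,\bigl|\partial_rF(d\mid r)\bigr|\,\bigl|\partial_oF(r\mid o,k)\bigr| .$$

### 4.2 CONFOUNDED SYSTEMS

In the following table, $R=\{r\}$ and $S=\{h\}$.

| Equilibrium graph | $Y$ | Outcome |
|---|---|---|
| $r\to m\to h$, $r\leftrightarrow h$ | $\{r,m\}$ | identifiable |
| $r\to m\to h$, $m\leftrightarrow h$ | $\{r\}$ | identifiable |
| $r\to m\to h$, $m\leftrightarrow h$ | $\{m\}$ | hedge |
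| $r\to m\to h$, $m\leftrightarrow h$ | $\{r,m\}$ | conflict (b) |
| $r\to h\to y$, $h\leftrightarrow y$ | $\{r,y\}$ | conflict (a) |
| $h\leftarrow r\to y$, $h\leftrightarrow y$ | $\{y\}$ | conflict (c) |

The second and third rows show that the far end of a reversed chain can be identifiable when its middle is not.

For a case with simultaneous equations, release $r,r',w$ and hold $h_1,h_2,h_3$. Let the parent sets of $h_1,h_2,h_3$ be $\{r,w\}$, $\{r',w\}$, $\{r,r'\}$, and let $h_1\leftrightarrow h_2$ be the only bidirected edge. For $Y=\{w\}$, the variables $r,r'$ cannot be matched to $h_3,*$, and the effect is identifiable. For $Y=\{w,r\}$ they can, so $w$ splits $h_1,h_2$ and the effect is not identifiable.

## 5 DISCUSSION

A violation of EMC need not involve any loss of information. Without confounding, the equilibrium distribution determines every regular manipulation. Beyond the equilibrium graph, all that is needed from the dynamics is the set $R$ of equations that the manipulation removes. With confounding, hedges and conflicts are the only obstructions.

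We have assumed a known acyclic equilibrium graph, scalar continuous variables and noise that is constant within a run. In the confounded case, our identifying expression is an iterated limit, and we make no claim about rates of estimation. Closed forms for that case, and systems whose resting equations are simultaneous before any manipulation, are left open.

## References

T. Blom and J. M. Mooij. Causality and independence in perfectly adapted dynamical systems. *Journal of Causal Inference*, 2023.

T. Blom, M. M. van Diepen and J. M. Mooij. Conditional independences and causal relations implied by sets of equations. *JMLR*, 2021.

D. Dash. Restructuring dynamic causal systems in equilibrium. *AISTATS*, 2005.

D. Dash and M. J. Druzdzel. Caveats for causal reasoning with equilibrium models. *ECSQARU*, 2001.

R. A. Fisher. Inverse probability. *Proceedings of the Cambridge Philosophical Society*, 1930.

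P. Forré and J. M. Mooij. Causal calculus in the presence of cycles, latent confounders and selection bias. *UAI*, 2019.

S. Hoderlein and E. Mammen. Identification of marginal effects in nonseparable models without monotonicity. *Econometrica*, 2007.

Y. Huang and M. Valtorta. Pearl's calculus of intervention is complete. *UAI*, 2006.

Y. Iwasaki and H. A. Simon. Causality and model abstraction. *Artificial Intelligence*, 1994.

M. Kasy. Instrumental variables with unrestricted heterogeneity and continuous treatment. *Review of Economic Studies*, 2014. Corrigendum, 2017.

R. L. Matzkin. Identification in nonparametric simultaneous equations models. *Econometrica*, 2008.

J. M. Mooij. Causal reasoning with bipartite graphical causal models. arXiv:2608.19831, 2026.

R. Rado. A theorem on independence relations. *Quarterly Journal of Mathematics*, 1942.

I. Shpitser. Counterfactual graphical models for longitudinal mediation analysis with unobserved confounding. *Cognitive Science*, 2013.

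I. Shpitser and J. Pearl. Identification of joint interventional distributions in recursive semi-Markovian causal models. *AAAI*, 2006.

I. Shpitser and E. Tchetgen Tchetgen. Causal inference with a graphical hierarchy of interventions. *Annals of Statistics*, 2016.

H. A. Simon. Causal ordering and identifiability. In *Studies in Econometric Method*, 1953.

J. Tian and J. Pearl. A general identification condition for causal effects. *AAAI*, 2002.

M. Voortman, D. Dash and M. J. Druzdzel. Learning why things change: The Difference-Based Causality Learner. *UAI*, 2010.

## APPENDIX: PROOFS

We write $\partial_w$ for $\partial/\partial x_w$. A sign $\pm$ depends only on the ordering of rows and columns.

### A.1 Theorem 1 (determinantal factorization)

*Proof.* Let $\theta_\epsilon$ be a smooth distribution function whose density is supported in $[-\epsilon,\epsilon]$. Let $\psi$ be continuous with compact support, and let $\sigma$ be the sign of the determinant in Definition 2. Changing variables to $(f_v)_{v\notin R}$ shows that, with $x_S=s$,
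$$\int\psi\,\det\bigl(\partial_w[\theta_\epsilon(f_v)]\bigr)_{v\notin R,\,w\notin S}\,dx_{V\setminus S}\longrightarrow\sigma\,\psi(X^s_{V\setminus S})\qquad(\epsilon\to0).$$
The left side is bounded by $\sup|\psi|$. The rows of the matrix are independent, so its expected determinant is the determinant of its expectation.

Now $\mathbb E\,\theta_\epsilon(f_v(x))$ is the convolution of $F_v$ with $\theta_\epsilon'$ in the coordinate $x_v$. Its gradient converges locally uniformly to that of $F_v$. Hence $\mathbb E\,\psi(X^s_{V\setminus S})=\int\psi\,\sigma\det(\partial_wF_v)$. So $\sigma\det(\partial_wF_v)$ is the density, and in particular it is nonnegative. $\square$

### A.2 Theorem 2 (complete identification)

Necessity follows from Theorem 3. For sufficiency, we first find an order in which to eliminate the unknowns. We then express each elimination through evaluations that give every district a single value of each input. Finally, we identify the distributions of those evaluations.

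For $B\subseteq A$, put $e(B)=\bigcup_{w\in B}e(w)$. For $T\subseteq D^*$, put
$$B(T)=\{w\in A:e(w)\subseteq T\}.$$
Call $T$ *tight* if $|B(T)|=|T|-1$.

**Lemma 1.**

1. *Every nonempty $B\subseteq A$ satisfies $|e(B)|\ge|B|+1$. Hence $|B(T)|\le|T|-1$ for nonempty $T$. Singletons and $D^*$ are tight.*
2. *If tight sets $T,T'$ intersect, their union and intersection are tight, and $B(T\cup T')=B(T)\cup B(T')$.*
3. *If $w$ does not split $i,j$, then some tight $T$ contains $i,j$ and has $w\notin B(T)$.*

*Proof.* (1) The perfect matching gives $|e(B)\cap D|\ge|B|$. Suppose $|e(B)|=|B|$. Then $*\notin e(B)$, so $B\cap Y=\emptyset$. The set $D\setminus e(B)$ is then self-contained with unknowns $A\setminus B\supseteq Y$, contrary to minimality.

(2) We have $B(T\cap T')=B(T)\cap B(T')$ and $B(T\cup T')\supseteq B(T)\cup B(T')$. Therefore
$$|B(T\cap T')|+|B(T\cup T')|\ge|T\cap T'|+|T\cup T'|-2.$$
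Part 1 forces equality throughout.

(3) By Hall's theorem, some $B\subseteq A\setminus\{w\}$ has $|e(B)\setminus\{i,j\}|<|B|$. By part 1, the set $T=e(B)$ contains $i,j$, has size $|B|+1$, and satisfies $B(T)=B$. $\square$

For the rest of A.2, assume that there is no hedge and no conflict. Since $D\subseteq A\cup S$, the absence of conflict (a) gives $P\subseteq A$. Call a tight set $T$ *closed* if $T\cap P\subseteq B(T)$.

**Lemma 2** (elimination order). *The set $D^*$ can be built from the singletons of $D^*\setminus P$ by the following operations, each of which produces a closed set.*

- ***Substitution.*** *Add to a closed set $T$ a vertex $w\in P\setminus T$ whose children in $D^*$ all lie in $T$. Here $B(T\cup\{w\})=B(T)\cup\{w\}$.*
- ***Elimination.*** *Merge disjoint closed sets $T_0,\dots,T_k$, $k\ge1$, whose union $T$ is tight, subject to the following condition. For each $w\in W:=B(T)\setminus\bigcup_mB(T_m)$, children of $w$ in the same district lie in the same $T_m$. Here $|W|=k$ and $W\cap P=\emptyset$.*

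*Proof.* The stated properties of the two operations follow from Lemma 1(1), counting and closedness. We show that some operation is available until $D^*$ is reached.

For $w\in P$, let $T_w$ be the smallest tight set containing all its children in $D^*$. It exists by Lemma 1(2). Fix one child. Since there is no conflict (b), Lemma 1(3) joins it to each other child by a tight set $T$ with $w\notin B(T)$. By Lemma 1(2), the union of these sets is tight and has the same property. (If there is only one child, use the singleton.) Thus $w\notin B(T_w)$, and so $w\notin T_w$.

Call the disjoint closed sets built so far *blocks*. Call a vertex *pending* if it lies in no block. All pending vertices are in $P$.

We claim that if there are pending vertices, then for one of them, $T_w$ contains no pending vertex. Otherwise, pass repeatedly from $w$ to a pending vertex of $T_w$. This produces a cycle, hence a nonempty set $Z\subseteq P$ with
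$$Z\subseteq Q:=\bigcup_{w\in Z}T_w.$$
Merge overlapping sets $T_w$, $w\in Z$, into disjoint tight sets $Q_1,\dots,Q_n$. Each $B(Q_m)$ is the union of the corresponding sets $B(T_w)$.

Choose $w_m\in Z$ so that $T_{w_m}\subseteq Q_m$ is as large as possible. If $w_m\in B(T_{w'})$ for some $w'\in Z$, then $T_{w'}$ contains $w_m$ and its children. It then strictly contains $T_{w_m}$, which is impossible. So the distinct variables $w_1,\dots,w_n$ belong to none of the $B(Q_l)$, although they belong to $B(Q)$. This gives $|B(Q)|\ge(|Q|-n)+n$, contradicting Lemma 1(1). The claim follows.

Take $w$ as in the claim. The union of the blocks that meet $T_w$ is tight. If it is a single block, substitute $w$. In every other unfinished case, including the case of no pending vertices, some union of at least two blocks is tight. Choose a minimal such union $T=T_0\cup\dots\cup T_k$.

Suppose some $w\in W$ has children $i,j$ in one district but in different blocks. Since there is no conflict (c), some tight $T'$ contains $i,j$ and has $w\notin B(T')$. Let $T''$ be the union of the blocks that meet $T'\cap T$. By Lemma 1(2), $T''$ is tight and $w\notin B(T'')$. It contains at least two blocks and is properly contained in $T$, a contradiction. So elimination applies.

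Each operation reduces the total number of blocks and pending vertices, so the process ends. $\square$

**Accessible functions.** Fix $K$. Let $\Gamma$ be the set of deterministic tuples $g=(g_v)$ of smooth functions obeying the bounds of Definition 2. Constants $c$ below may depend on $K$, the graph and the chosen test functions. They do not depend on $g$ or on the values of the variables.

The Jacobian in Definition 2 is block triangular, with $(\partial_wf_v)_{v\in D,w\in A}$ as a diagonal block. Hence $x_A\mapsto f_D$ is a diffeomorphism with a $c$-Lipschitz inverse.

For a closed set $T$, put $T^\circ=T\setminus P$ and $x^\circ=x_{B(T)\setminus P}$. The vector $x^\circ$ has $|T^\circ|-1$ coordinates. Let $z$ collect the variables outside $B(T)$ that occur in $T$.

Choose a constant $\zeta_{C,u}$ for every district $C$ and every $u\in B(T)\setminus P$. In topological order, compute $\hat X_v=g_v(\cdot)$ for $v\in T\setminus\{*\}$. If $v$ lies in district $C$, give its parent $u$ the value
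$$z_u\ \text{ if }u\notin B(T),\qquad \hat X_u\ \text{ if }u\in T\cap P,\qquad \zeta_{C,u}\ \text{ if }u\in B(T)\setminus P.$$
A function of $(z,g)$ is *elementary* if it equals $\Psi(z,\hat X)$ for some $\zeta$ and some bounded Borel $\Psi$. Let $\mathcal L_T$ be the smallest vector space that contains the elementary functions and is closed under uniformly bounded pointwise limits of sequences. We call its members *accessible*.

Two closure properties will be used.

- **(L1)** In a substitution, setting $x_w=g_w(z)$ maps $\mathcal L_T$ into $\mathcal L_{T\cup\{w\}}$.
- **(L2)** In an elimination, let $\phi_m\in\mathcal L_{T_m}$ and let $x^m\in\mathbb R^W$ be constants. Then $\prod_m\phi_m(z,x_W=x^m)\in\mathcal L_T$.

For elementary functions, (L1) is immediate. For (L2), set $\zeta_{C,w}=x^m_w$, where $T_m$ is the block containing the children of $w$ in $C$, if there are any. This is unambiguous by Lemma 2. Both properties extend to accessible functions by linearity and bounded limits, one factor at a time.

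**Jacobian integrals.** Fix a bounded continuous function $\psi(x_Y)$. For closed $T$, replace each $x_w$, $w\in T\cap P$, by $g_w$, in topological order. The functions $f_h$, $h\in T^\circ\setminus\{*\}$, become smooth functions of $(x^\circ,z)$ with first derivatives bounded by $c$. Changing $x^\circ$ leaves all equations of $D\setminus T$ unchanged and keeps $f_w=0$ for $w\in T\cap P$. Therefore
$$|x^\circ-\tilde x^\circ|\le c\max_h|f_h(x^\circ,z)-f_h(\tilde x^\circ,z)|.\tag{1}$$

Take $a=(a_h)_{h\in T^\circ\setminus\{*\}}$ with $a_h\in C_c^\infty(\mathbb R)$. Let $\omega_a=\prod_ha_h(f_h)$, multiplied by $\psi(x_Y)$ if $*\in T$. Choose $o\in T^\circ$, with $o=*$ whenever $*\in T$. Define
$$\beta^o_T[a](z,g)=\int\omega_a\,\det\frac{\partial f_{T^\circ\setminus\{o\}}}{\partial x^\circ}\,dx^\circ.$$
If $x^\circ$ has no coordinates, this means $\omega_a$. If $*\notin T$ and $w\notin B(T)$, also define
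$$\alpha_{T,w}[a](z,g)=\int\omega_a\,\det\frac{\partial f_{T^\circ}}{\partial(x_w,x^\circ)}\,dx^\circ .$$
These are variants of the classical integral for the degree of a map. By (1), the integrands have supports of diameter at most $c$, which stay in a compact set when $z$ does. So $\alpha$ and $\beta$ are uniformly bounded and continuous in $z$.

**Lemma 3.** *Suppose $*\notin T$. For each $\rho\ge1$ there is a linear combination $\pi^\rho$ of functions $\beta_T^o[\cdot]$, with coefficients and test functions independent of $g$, such that*
$$|\alpha_{T,w}[a]-\partial_w\pi^\rho|\le c/\rho\qquad\text{for all }w\notin B(T).$$

*Proof.* In the variables $(x_w,x^\circ)$, the form $a_o(f_o)\bigwedge_{h\ne o}a_h(f_h)\,df_h$ has exterior derivative $a_o'(f_o)\,df_o\wedge\bigwedge_{h\ne o}a_h(f_h)\,df_h$. Integrate the coefficient of this derivative over $x^\circ$. The terms differentiated in $x^\circ$ vanish by compact support, which leaves
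$$\partial_w\beta^o_T[a]=\pm\,\alpha_{T,w}[a\text{ with }a_o\text{ replaced by }a_o'].\tag{2}$$

Put $a_h^\rho(t)=a_h(t/\rho)/\rho$. The difference $a_h-a_h^\rho$ has integral zero, so it is the derivative of a function in $C_c^\infty$. Replace the $a_h$ by the $a_h^\rho$ one at a time. Multilinearity and (2) give
$$\alpha_{T,w}[a]-\alpha_{T,w}[a^\rho]=\partial_w\pi^\rho,$$
with $\pi^\rho$ of the required form.

The integrand of $\alpha_{T,w}[a^\rho]$ is at most $c\rho^{-|T^\circ|}$ in absolute value. By (1), its support has volume at most $c\rho^{|T^\circ|-1}$. $\square$

**Lemma 4.** *For every set $T$ built in Lemma 2, every $\beta_T^o[a]$ is accessible.*

*Proof.* For a singleton, $\beta$ is $a_h(z_h-\hat X_h)$ or $\psi(z_Y)$, and both are elementary. A substitution sets $x_w=g_w(z)$ in $\beta$, so (L1) applies.

For an elimination, number the blocks so that $o\in T_0$. In the determinant defining $\beta_T^o$, the columns $B(T_m)\setminus P$ vanish outside the rows belonging to $T_m$. Block $T_0$ has as many rows as it has such columns, and every other block has one extra row. Laplace expansion and Fubini's theorem give
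$$\beta^o_T=\pm\int\beta^o_{T_0}\,\det(\alpha_{T_m,w})_{1\le m\le k,\;w\in W}\;dx_W,\tag{3}$$
where each factor uses its own part of $a$.

Insert a cutoff $\chi(x_W/N)$ in (3), where $\chi\in C_c^\infty$, $0\le\chi\le1$, and $\chi=1$ near zero. This is the same as inserting it in the integral defining $\beta_T^o$. The resulting functions are therefore uniformly bounded and converge pointwise to $\beta_T^o$ as $N\to\infty$. It suffices to treat a fixed $N$.

We now make three successive approximations.

1. Replace $\alpha_{T_m,w}$ by $\partial_w\pi_m^\rho$ from Lemma 3. The error in the integral tends to zero uniformly as $\rho\to\infty$.
2. For fixed $\rho$, replace each derivative by a difference quotient. The quotients are uniformly bounded and converge pointwise. So the integrals converge boundedly as the step tends to zero.
3. For a fixed step, replace the integral by Riemann sums. These converge boundedly, since the integrand is bounded, continuous in $x_W$ and supported in a fixed compact set.

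On expanding the determinant, each Riemann sum becomes a linear combination of products as in (L2). Their factors are $\beta_{T_0}^o$ and the $\pi_m^\rho$, which are accessible by induction. Hence $\beta_T^o$ is accessible. $\square$

*Proof of sufficiency in Theorem 2.* Take two regular models with the same observed law, and a constant $K$ that serves for both.

First, the models have the same $q_C$ almost everywhere, for every district $C$. To see this, follow Step 2 of Algorithm 1, which reaches $C$ because there is no hedge. If $v$ has no child in $J$, then $q_{J\setminus\{v\}}=\int q_J\,dx_v$. If $J'$ is a bidirected component of $J$, then, in a topological order,
$$q_{J'}=\prod_{v\in J'}\frac{q_{J_{\le v}}}{q_{J_{<v}}},$$
and the kernels on the right are marginals of $q_J$. This is the factorization of Tian and Pearl [2002]. It holds because $J'$ and $J\setminus J'$ share no noise, and all kernels are positive and finite almost everywhere.

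Next take $T=D^*$, so that $z$ consists of coordinates of $s$. Given the shared noise, $\hat X_D$ has density $\prod_{v\in D}p_v$, with the parents assigned as above. For $v\in C$, a parent in $C$ belongs to $P$ and receives its computed value. A parent outside $C$ receives the same value in every equation of $C$. Distinct districts share no noise. Hence $\hat X_D$ has density $\prod_Cq_C$, with the outside arguments of $q_C$ taken from $\hat x_P$, $\zeta_C$ and $s$.

The two models therefore give the same law to $\hat X_D$ for almost every $(\zeta,s)$. Since $\hat X_D$ is continuous in $(\zeta,s)$, they do so for every $(\zeta,s)$. By dominated convergence, they give the same expectation to every accessible function, at every $s$.

In particular, by Lemma 4, they give the same expectation to
$$\beta^*_{D^*}[a]=\int\psi(x_Y)\prod_{h\in D\setminus P}a_h(f_h)\;\det\frac{\partial f_{D\setminus P}}{\partial x_{A\setminus P}}\;dx_{A\setminus P}.$$
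After the substitutions, $x_{A\setminus P}\mapsto f_{D\setminus P}$ is a diffeomorphism, because it is the restriction of $x_A\mapsto f_D$ to the set $\{f_P=0\}$. By connectedness, its Jacobian has a nonrandom sign $\sigma$ in each model.

Let the $a_h$ be probability densities concentrating at zero. By a change of variables, the integral converges boundedly to $\sigma\psi(X_Y^s)$. Thus $\sigma\,\mathbb E\psi(X_Y^s)$ is the same in both models. Taking $\psi=1$ shows that the signs agree, so the laws of $X_Y^s$ agree. $\square$

### A.3 Theorem 3 (nearly linear counterexamples)

Write the linear model as $\ell_v(X)=\text{noise}$, where $\ell_v(x)=x_v-\sum_{u\in Pa(v)}b_{uv}x_u$. Let $\Phi$ be the standard normal distribution function. Call a smooth function $\psi(x_v,x_{Pa(v)})$ *admissible for $v$* if $|\psi|+|\nabla\psi|\le c\,\Phi'(\ell_v)$ for some $c$. Smooth functions with compact support are admissible.

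**Perturbed models.** Take admissible $\eta_v$, $v\in V$, and put $\bar F_v=\Phi(\ell_v)+\lambda\eta_v$. Take a bidirected-connected set $T$ and finitely many tuples $(\psi_{v,m})_{v\in T}$ of admissible functions, indexed by $m$.

We use a parity construction, as in Shpitser and Pearl [2006]. For each $m$, attach independent uniform random signs to the edges of a bidirected spanning tree of $T$. Let $r_{v,m}$ be the product of these signs over the edges at $v$. Define
$$F_v=\bar F_v+\epsilon\sum_mr_{v,m}\psi_{v,m}\quad(v\in T),\qquad F_v=\bar F_v\quad(v\notin T).$$
Regard the signs as elements of the connected space $[-1,1]$. Uniformly in $x$ and in the signs,
$$\nabla F_v=\Phi'(\ell_v)\bigl(\nabla\ell_v+O(|\lambda|+|\epsilon|)\bigr).$$
For small $\lambda$ and $\epsilon$, the function $F_v$ thus increases strictly from 0 to 1 in $x_v$. Let $g_v$ be the value of $x_v$ at which $F_v$ equals a private uniform variable on $(0,1)$. Then $\partial_ug_v=b_{uv}+O(|\lambda|+|\epsilon|)$. So the model is regular and as close to linear as required.

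A product $\prod_{v\in T'}r_{v,m_v}$ with $\emptyset\ne T'\subseteq T$ has mean zero, unless $T'=T$ and all the $m_v$ agree, in which case it equals one. Consequently $q_J=\prod_{v\in J}\partial_v\bar F_v$ if $T\not\subseteq J$. If $T\subseteq J$, then
$$q_J=\prod_{v\in J}\partial_v\bar F_v+\epsilon^{|T|}\Bigl(\sum_m\prod_{v\in T}\partial_v\psi_{v,m}\Bigr)\prod_{v\in J\setminus T}\partial_v\bar F_v.\tag{4}$$

For a bounded test function $\psi_*(x_Y)$, define the multilinear functional
$$I\bigl((\psi_v)_{v\in D}\bigr)=\int\psi_*\,\det(\partial_w\psi_v)_{v\in D,\,w\in A}\,dx_A\qquad(x_S=s).$$
It converges for all arguments used here, since $\prod_{v\in D}\Phi'(\ell_v)$ is integrable in $x_A$. Given the signs, the values $F_v(X^s)$, $v\in D$, are independent uniform variables. A change of variables gives $\mathbb E\psi_*(X_Y^s)=\sigma\,\mathbb EI(F)$, where the sign $\sigma$ is that of the linear model.

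If $T\not\subseteq D$, this expectation does not depend on $\epsilon$. Now let $T$ be a district $C$, and take $\eta_v=0$ outside $D\setminus C$. The expectation then differs from its value at $\epsilon=0$ by $\sigma\epsilon^{|C|}$ times a polynomial in $\lambda$. The coefficient of $\lambda^{|D\setminus C|}$ in that polynomial is
$$\Delta=\sum_mI\bigl((\psi_{v,m})_{v\in C},(\eta_v)_{v\in D\setminus C}\bigr).$$
If $\Delta\ne0$, there are arbitrarily small $\lambda$ for which every small $\epsilon>0$ changes the law of $X_Y^s$.

**Test functions.** Let $\xi$ be a real $D^*\times A$ matrix whose column $w$ is supported on $e(w)$ and sums to zero. Write $\det\xi$ for its determinant with row $*$ omitted. For a specified column $w$, let $c_i$ be the cofactor of entry $(i,w)$, and put $c_*=0$.

**Lemma 5.** *One can choose $\xi$ with $\det\xi\ne0$. If $w$ splits $i,j$, one can choose the other columns so that $c_i\ne c_j$.*

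*Proof.* Rado's [1942] theorem says that a finite family of subspaces has linearly independent representatives if any $k$ of the subspaces span dimension at least $k$. Apply it to the spaces of zero-sum vectors supported on the sets $e(w)$. A subfamily spans a space whose dimension is the number of vertices it covers, minus its number of connected components. Lemma 1(1), applied to each component, verifies Rado's condition. Omitting coordinate $*$ is injective on zero-sum vectors, so $\det\xi\ne0$.

For the second claim, replace $e(w)$ by $\{i,j\}$. The matching in Definition 5 ensures that any $k$ of the sets still cover at least $k+1$ vertices. The resulting nonzero determinant is a multiple of $c_i-c_j$. $\square$

For $v\in D^*$, put
$$\psi_v=\chi_v\exp\Bigl(\tau\sum_{w\in A}\xi_{vw}x_w\Bigr).$$
Here $\chi_v\ge0$ is a smooth, compactly supported function of the variables occurring in $v$, and is positive at $x_A=0$, $x_S=s$. Set $\eta_v=\psi_v$ for $v\in D\setminus C$.

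The exponentials multiply to one. Hence $I(\psi)$, and each $\Delta$ below, is a polynomial in $\tau$, and it suffices to exhibit a nonzero coefficient. Put $\kappa=\int\prod_v\chi_v\,dx_A>0$. The coefficient of $\tau^{|A|}$ in $I(\psi)$ is $\kappa\det\xi$, so we can arrange that $I(\psi)\ne0$.

*Proof of Theorem 3.* For a conflict, we use $T=C$ and two tuples, which equal $(\psi_v)_{v\in C}$ except in two places. The sum over $m$ in (4) will vanish. The models with $\epsilon=0$ and $\epsilon>0$ then share all kernels, and it remains to make $\Delta\ne0$.

*Conflict (c).* Let $w$ split its children $i,j\in C$. In places $(i,j)$, use
$$(x_w\psi_i,\ \psi_j)\qquad\text{and}\qquad(\psi_i,\ -x_w\psi_j).$$
Multiplication by $x_w$ commutes with $\partial_i$ and $\partial_j$, so the sum in (4) vanishes. In $\Delta$, the terms in which $x_w$ is not differentiated cancel. The coefficient of $\tau^{|A|-1}$ in what remains is $\kappa(c_i-c_j)$. Lemma 5 makes it nonzero.

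*Conflicts (a) and (b).* Let $w\in C$ be the conflicting variable, and let $j\in C$ be a child of $w$. In places $(w,j)$, use
$$(x_w\partial_w\psi_w-\psi_w,\ \psi_j)\qquad\text{and}\qquad(\partial_w\psi_w,\ -x_w\psi_j).$$
The sum in (4) vanishes because $\partial_w(x_w\partial_w\psi_w-\psi_w)=x_w\partial_w^2\psi_w$. In $\Delta$, the terms with an undifferentiated factor $x_w$ again cancel.

In case (a), $x_w$ is constant in the integral. Thus $\Delta=-I(\psi)$, which can be made nonzero.

In case (b), the coefficient of $\tau^{|A|}$ in $\Delta$ is
$$\kappa\,(\xi_{ww}c_w-\det\xi-\xi_{ww}c_j)=\kappa\sum_{i\in e(w)\setminus\{w\}}\xi_{iw}(c_j-c_i).$$
The equality uses $\det\xi=\sum_i\xi_{iw}c_i$ and $\sum_i\xi_{iw}=0$. By Lemma 5, we can choose the other columns so that two children of $w$ have different cofactors. One of them, say $i$, has $c_i\ne c_j$. Take $\xi_{iw}=1$, $\xi_{ww}=-1$, and the rest of column $w$ zero. The coefficient is then nonzero.

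*Hedge.* Let $H$ be a hedge for $C$. The first model uses $T=C$ and the single tuple $(\psi_v)_{v\in C}$, chosen so that $\Delta=I(\psi)\ne0$. We construct a second model with $T=H$ and the same observed law.

Choose a real $k\in C_c^\infty(\mathbb R)$ with $\int k=1$ and $\int e^{\mathrm it}k(t)\,dt=0$. A smooth compactly supported density convolved with the uniform density on $[0,2\pi]$ will do. For $v\in H\setminus C$, define real functions by
$$\gamma_{v,0}=\int_{-\infty}^{\ell_v}(\Phi'-k)\,dt+\lambda\eta_v,\qquad
\gamma_{v,1}+\mathrm i\gamma_{v,2}=e^{\mathrm i(x_v-\ell_v)}\int_{-\infty}^{\ell_v}e^{\mathrm it}k(t)\,dt .$$
The first is admissible by the Gaussian tail bound. The other two are admissible because they have bounded values and gradients, and vanish for large $|\ell_v|$.

Put $(t_0,t_1,t_2)=(1,\cos,\sin)$. Since $x_v-\ell_v$ does not involve $x_v$, and $\cos^2+\sin^2=1$,
$$\sum_{n=0}^2t_n(x_v)\,\partial_v\gamma_{v,n}=\partial_v\bar F_v.\tag{5}$$

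Choose a child $j(u)\in H$ of every $u\in H\setminus C$. For $m\in\{0,1,2\}^{H\setminus C}$, set
$$\psi_{v,m}=\Bigl(\prod_{u:\,j(u)=v}t_{m_u}(x_u)\Bigr)\cdot\begin{cases}\psi_v,&v\in C,\\ \gamma_{v,m_v},&v\in H\setminus C.\end{cases}$$
These functions are admissible. By (5),
$$\sum_m\prod_{v\in H}\partial_v\psi_{v,m}=\prod_{v\in C}\partial_v\psi_v\prod_{v\in H\setminus C}\partial_v\bar F_v .$$
Give the two models the same $\bar F_v$, and small positive amplitudes with $\epsilon_1^{|C|}=\epsilon_2^{|H|}$. By (4), they have the same $q_V$.

Since $C$ is a component of $D$, we have $H\not\subseteq D$. The second model therefore has the same law of $X_Y^s$ as the model with $\epsilon=0$, while the first has a different law. $\square$

### A.4 Theorem 4 (EMC for distributions)

*Proof.* Let $A_0$ be the set of vertices that have a directed path to $Y$ avoiding $S$. If $A_0\cap R=\emptyset$, both systems retain the equations $A_0$. These equations determine $x_{A_0}$ recursively from $s$ and the noise, so both systems give the same $X_Y$.

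Suppose instead that $r\in A_0\cap R$. Take a linear Gaussian model with generic positive coefficients, which is regular. Adding a constant to equation $r$ leaves $X^s$ unchanged, because that equation is removed. It does shift the mean of some coordinate of $X_Y$ under the ordinary intervention. The two laws therefore differ in at least one of these two models. $\square$
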